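# On the Capacity of the Dirty Paper Channel with Time-Correlated Fading Dirt

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dirty paper coding removes a known interference at no cost in rate, provided that the transmitter knows the gain with which the interference reaches the receiver. We study the channel with Gaussian dirt in which this gain is an ergodic fading process known only at the receiver. We determine the capacity to within an absolute constant when the fading is a linear function of independent log-concave variables, circularly symmetric in the complex case. This class contains real and proper complex Gaussian fading with any atomless Doppler spectrum, including band-limited spectra. It also contains real uniform and Rayleigh fading, memoryless or constant over blocks. The gap does not depend on the two powers, on the mean of the fading or on its memory. For zero-mean fading in this class, knowing the dirt is worth the double logarithm of the smaller power, up to a constant. The inner bound pre-codes each binary digit of the state against a different fading value. The outer bound rests on an entropy inequality whose constant is independent of the blocklength, proved with a quaternionic Monge–Ampère equation. The same inequality gives the approximate sum capacity of a two-antenna broadcast channel with this fading. An example shows that memory outside the class can create a positive pre-log.

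## I. Introduction

The Gel'fand–Pinsker (GP) channel [1] has a state which the transmitter knows in advance and the receiver does not know. Costa [2] showed that an additive Gaussian state does not reduce the capacity of a Gaussian channel. In a wireless network, the state is typically the signal of a neighbouring transmitter. That signal can be shared over the infrastructure, but its gain toward the receiver changes with time and is much harder to share. One would like to know what the signal is worth without the gain.

Fading versions of Costa's channel are studied in [3]–[7]. Rini and Shamai [6], [7] consider the model in which only the state fades and the receiver knows the fading. They obtain the approximate capacity for some discrete laws and for special continuous ones. They leave open the Gaussian, Rayleigh and uniform laws, as well as the behaviour of capacity under strong dirt.

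These results concern memoryless fading, whereas physical fading is correlated and often band-limited. Such memory can matter a great deal. It can turn a doubly logarithmic non-coherent capacity into a logarithmic one [8], and coherence time changes the degrees of freedom of interference networks [9]. The standard converse techniques under transmitter uncertainty [10], [11] require a finite differential entropy rate or a joint density bounded exponentially in the blocklength. Band-limited and block fading have neither.

In this paper we characterize the capacity, to within an absolute constant, for all ergodic *linear log-concave* fading processes (Def. II.1). The class includes the three laws above and all ergodic stationary Gaussian processes, proper in the complex case. Within it, the memory of the fading changes the capacity by at most a constant.

Sec. II presents the model and related results. Sec. III states the approximate capacity. Sec. IV gives the entropy inequality behind the outer bound and applies it to a broadcast channel. Sec. V concludes the paper. The proofs are in the appendix.

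## II. Dirty Paper Channel with Time-Correlated Fading Dirt

Let $\mathbb F=\mathbb R$ or $\mathbb C$, and let $d=1$ or $2$ be its real dimension. The channel output is

$$Y_i=X_i+cA_iS_i+Z_i,\qquad i\in[1\ldots N],\tag{1}$$

where $c>0$ and the input satisfies $\frac1N\sum_i\mathbb E|X_i|^2\le P$, with $P>0$. The state $S_i$ and the noise $Z_i$ are i.i.d. standard Gaussian on $\mathbb F$: they have zero mean and unit variance, and are circularly symmetric when $\mathbb F=\mathbb C$. The fading $A_i$ has mean $\mu$ and unit variance.

The message $W$ and the sequences $S^N,A^N,Z^N$ are independent. The transmitter knows $(W,S^N)$ and the receiver knows $(Y^N,A^N)$. The capacity is denoted by $\mathcal C$.

Logarithms are natural and $\circ$ is the entrywise product. The letter $C$ denotes absolute constants, which may change from line to line.

We call the fading *ergodic* if the $A_i$ have a common law and $\frac1N\sum_i g(A_i)\to\mathbb E g(A_1)$ in probability for every integrable $g$. This includes stationary ergodic processes and i.i.d. block fading.

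**Definition II.1. Linear log-concave fading.** The fading is linear log-concave if, for every $N$, the vector $A^N$ has the law of

$$A_i=\mu+\sum_k g_{ik}\xi_k,\qquad \sum_k|g_{ik}|^2=1.\tag{2}$$

Here the $g_{ik}\in\mathbb F$ are deterministic. The finitely or countably many $\xi_k$ are independent, with zero mean, unit variance and log-concave densities. When $\mathbb F=\mathbb C$, they are also circularly symmetric.

No condition is placed on the rank or the conditioning of the matrix $(g_{ik})$.

*Remark II.2.* **Residual dirt power.** The results are expressed through

$$\sigma^2=\frac{P}{P+c^2(1+|\mu|^2)},\qquad Q=c^2\sigma^2.\tag{3}$$

If the state is described with error variance $\sigma^2$, the error reaches the receiver with power $Q(1+|\mu|^2)\le P$. The part $Q$ passes through the unknown component of the gain. For $\mu=0$, $Q$ is within a factor of two of $\min\{P,c^2\}$.

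### A. Related Results

**Gel'fand–Pinsker channel.** We use the following form of the GP inner bound.

**Theorem II.3. Achievable rates [1], [12].** *Under ergodic fading, the rate $I(U;Y|A)-I(U;S)$ is achievable for every $P_{U,X|S}$ with $\mathbb E|X|^2<P$ for which both terms are finite.*

The one-shot bounds in [12] require only the weak law of large numbers for the input energy and the two information densities. Given $A^N$, their terms are independent, and the law of the $i$-th depends only on $A_i$. The weak law therefore follows from truncation, Chebyshev's inequality and ergodicity.

**Writing onto fast fading dirt.** For real, symmetric, continuous memoryless fading and $c^2\ge P+1$, [7, Lem. IV.1] gives an outer bound of order $\frac14\log P$. The discussion in [7] anticipates that state knowledge gives no substantial advantage when $\mu=0$ and $c$ is large.

**Aligned image sets.** Davoodi and Jafar [11] prove the conjecture of Lapidoth, Shamai and Wigger [10] that the degrees of freedom of a broadcast channel collapse under imprecise channel knowledge. They assume bounded coefficients whose joint density is at most $f_{\max}^N$. Their count of aligned codewords already produces a $\log\log P$ term, accompanied by $\log f_{\max}$.

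**Kakeya sets.** A Kakeya set contains a unit segment in every direction. In the plane, the smallest area of its $\delta$-neighbourhood has order $1/\log(1/\delta)$ [13], [14]. Constructions in higher dimensions are given in [15]. Our pre-coder adapts the planar constructions, in the digit form that goes back to Sawyer [16].

## III. The Approximate Capacity

The main result is the following.

**Theorem III.1. Approximate capacity for linear log-concave fading.** *There is an absolute constant $G$ such that, for every ergodic linear log-concave fading and all $P$, $c$ and $\mu$,*

$$\left|\,\mathcal C-\frac d2\log\frac{1+P}{1+Q}-\log\log(e+Q)\,\right|\le G,\tag{4}$$

*where $Q$ is given by (3).*

*Proof:* See App. A. ∎

The theorem covers the usual fading models.

**Lemma III.2. Some canonical fading processes.** *After normalization to unit variance, Th. III.1 applies to:*

- *stationary real or proper complex Gaussian fading with any mean and any atomless spectral measure, such as the Gauss–Markov and Clarke–Jakes spectra;*
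- *real Gaussian, uniform, Rayleigh or Laplace fading which is i.i.d., or constant on blocks of any fixed length and i.i.d. across blocks;*
- *square-summable moving averages of i.i.d. variables $\xi_k$ as in Def. II.1.*

*Proof:* A Gaussian vector is an affine image of independent Gaussian variables, and a stationary Gaussian process with atomless spectrum is ergodic [17]. The other processes have the form (2) by construction. They are ergodic because they are i.i.d. across blocks or are stationary functions of an i.i.d. sequence. ∎

Consider the case $\mu=0$. Without state knowledge, the capacity is $\frac d2\mathbb E\log\big(1+P/(1+c^2|A|^2)\big)$. Since $A$ has unit variance and bounded density, this is within a constant of $\frac d2\log\frac{1+P}{1+Q}$. Knowledge of the state is therefore worth

$$\log\log\big(e+\min\{P,c^2\}\big)\pm C.$$

As $c\to\infty$, the capacity without state knowledge vanishes, while $\mathcal C$ stays within a constant of $\log\log(e+P)$. The expectation in [7] is thus correct for the pre-log, but the advantage is unbounded.

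**Memory outside the class.** Th. III.1 cannot be extended to all ergodic fading, even with Gaussian marginals. Let $\mathbb F=\mathbb R$ and let the pairs $(A_{2k-1},A_{2k})$ be i.i.d. With a small probability $p$, the pair equals $(a,1/a)$ with $a$ uniform on $[1/2,2]$. Otherwise its entries are independent, with laws chosen so that both marginals are standard Gaussian.

Take $c^2=P/2$ and send $X_1=U_1+cS_2$ and $X_2=U_2+cS_1$, with independent $U_i\sim\mathcal N(0,P/2)$. Whenever $A_2=1/A_1$,

$$Y_1-A_1Y_2=U_1-A_1U_2+Z_1-A_1Z_2 .$$

Hence $\mathcal C\ge\frac p4\log(1+P/2)$, while (4) would give $\log\log P+O(1)$. This is the compression phenomenon known for curved Kakeya sets [18].

## IV. An Entropy Inequality for Fading with Memory

The example shows that an outer bound must use the joint law of the fading. The structure that we use is spherical.

Let $\mathbb V=\mathbb R^3$ if $d=1$ and $\mathbb V=\mathbb C^2$ if $d=2$, with inner product linear in the first argument. Let $\omega$ be uniform on the unit sphere of $\mathbb V$. We show in App. C that every law (2) is a mixture of translates of laws of the form $A_i=\langle m_i,\omega\rangle$. In such a law, a single point $\omega$ carries all the uncertainty of the block. The next theorem shows that this is already enough to defeat pre-coding. Define

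$$\Psi_1(x)=\frac{\operatorname{arcsinh}x}{x},\qquad \Psi_2(x)=\frac{\log(1+x^2)}{x^2},\qquad \gamma_0=\Big(\frac d{2\pi}\Big)^{d/2},$$

with $\Psi_d(0)=1$. The number $\gamma_0$ is the peak of the noise density.

**Theorem IV.1. Spherical fading.** *Fix $m_1,\ldots,m_N\in\mathbb V$. Let $(X^N,S^N)$, $\omega$ and $Z^N$ be independent. Suppose that the density of $S^N$ is at most $\Lambda$ times the standard Gaussian density. The joint law of $(X^N,S^N)$ is otherwise arbitrary. Let $\rho_\omega$ be the density, given $\omega$, of $\big(X_i+\langle m_i,\omega\rangle S_i+Z_i\big)_{i\le N}$. Then*

$$\mathbb E_\omega\int\rho_\omega^{\,1+1/N}\le e\,\gamma_0\Big(\Lambda\prod_{i=1}^N\Psi_d(|m_i|)\Big)^{1/N}.\tag{5}$$

*Proof:* See App. B. ∎

To see the strength of (5), take $d=1$ and all $m_i$ equal, of length $1/\delta$. Let $S^N$ be uniform on $[0,1]^N$ and $X^N=x(S^N)/\delta$. Hölder's inequality then shows that the $\sqrt{2N}\delta$-neighbourhood of the segments $\{(a,x(s)+as):|a|\le1\}$ has volume at least $c_N(\log\frac1\delta)^{-N}$, with $c_N>0$. This special case therefore contains the Minkowski-dimension Kakeya conjecture in $\mathbb R^{N+1}$. For the Kakeya problem in $\mathbb R^3$ and $\mathbb R^4$, see [19], [20].

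No Kakeya theorem is used in App. B. The capacity problem needs more than this special case, since the $m_i$ point in different directions and the constant must not depend on $N$.

Averaging over the mixture gives the inequality used in the converse proofs.

**Theorem IV.2. Entropy inequality for linear log-concave fading.** *Let $A^N$ be as in Def. II.1. Let $(X^N,S^N)$ have finite second moments and be independent of $(A^N,Z^N)$. Let $D<\infty$ be the relative entropy of $S^N$ with respect to the standard Gaussian law. Then, for every $Q>0$,*

$$\begin{aligned}&h\big(X^N+\sqrt Q\,A^N\circ S^N+Z^N\,\big|\,A^N\big)-h(Z^N)\\&\qquad\ge N\Big[\frac d2\log(1+Q)-\log\log(e+Q)-C\Big]-D-\log(1+D).\end{aligned}\tag{6}$$

*Proof:* See App. C. ∎

The state in (6) need not be Gaussian, so it can be the codeword of another user. Consider the broadcast channel in the canonical form of [11]:

$$Y_{1,i}=X_{1,i}+Z_{1,i},\qquad Y_{2,i}=A_iX_{1,i}+X_{2,i}+Z_{2,i}.\tag{7}$$

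The total power is $P$, the noises are standard Gaussian and the two messages are independent. The fading is known only at the receivers, and there is no feedback.

**Theorem IV.3. Approximate sum capacity of the broadcast channel.** *For ergodic linear log-concave fading, the sum capacity of (7) is within a constant, depending only on $|\mu|$, of*

$$\frac d2\log(1+P)+\log\log(e+P).$$

*Proof:* See App. D. ∎

In particular, the collapse to one degree of freedom persists under band-limited Gaussian fading, whose differential entropy rate is $-\infty$.

## V. Conclusion

We have determined, to within an absolute constant, the capacity of the dirty paper channel whose Gaussian dirt undergoes ergodic linear log-concave fading known only at the receiver. Within this class the memory of the fading affects only the constant, and for zero-mean fading the gain from knowing the dirt is doubly logarithmic. We have not optimized the constant, and we do not know whether its exact high-power value depends on the Doppler spectrum. Discrete and log-normal fading are not covered.

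## Appendix

We use two standard facts about log-concave laws [21]. Sums of independent log-concave variables, and their limits, are log-concave. A log-concave density on $\mathbb F$ with variance $s^2$, circularly symmetric about its mean if $d=2$, is at most $Cs^{-d}$. In particular, each $A_i$ has density at most $C$.

### A. Proof of Th. III.1

**• Capacity outer bound**

Write $S^N=\hat S^N+\sigma\tilde S^N$, where the two sequences are independent and Gaussian, and $\tilde S^N$ is standard. Give $\hat S^N$ to the receiver. Since it is independent of $W$, Fano's inequality yields

$$N(R-\epsilon_N)\le h(Y^N|A^N,\hat S^N)-h(Y^N|A^N,\hat S^N,W),$$

with $\epsilon_N\to0$. In both terms, $Y^N$ can be replaced by $X^N+\sqrt Q\,A^N\circ\tilde S^N+Z^N$. The first two summands each have average power at most $P$, so the first entropy is at most $h(Z^N)+\frac{Nd}2\log(1+4P)$.

Given $(\hat S^N,W)$, the sequence $\tilde S^N$ is standard Gaussian and $(X^N,\tilde S^N)$ is independent of $(A^N,Z^N)$. Th. IV.2 with $D=0$ gives

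$$\mathcal C\le R^{\rm OUT}=\frac d2\log\frac{1+4P}{1+Q}+\log\log(e+Q)+C.\tag{8}$$

**• Capacity inner bound**

Let $b_1,b_2,\ldots$ be i.i.d. and uniform on $\{\pm\frac12\}^d\subset\mathbb F$. Then $B=\sum_k2^{-k}b_k$ is uniform on a unit cube. Let $U_0$ be Gaussian with zero mean and variance $P/2$, and let $B,U_0,S$ be independent.

For deterministic $a_k\in\mathbb F$ with $\sum_k4^{-k}|a_k|^2\le\frac13$, use in Th. II.3 the assignment

$$U=(U_0,\;S-\sigma B),\qquad X=U_0-\sqrt Q\sum_k2^{-k}(\mu+a_k)b_k .$$

The power is at most $P/2+Q(1+|\mu|^2)/3<P$. The output is

$$Y=U_0+cA(S-\sigma B)+Y',\qquad Y'=\sqrt Q\sum_k2^{-k}(A-\mu-a_k)b_k+Z.$$

Consequently

$$\begin{aligned}h(Y|U,A)&\le h(Y'|A),\\ I(U;S)&=h(S-\sigma B)-d\log\sigma\le C-d\log\sigma,\\ h(Y|A)&\ge h(Y|A,B)=h(Z)+\tfrac d2\,\mathbb E\log\big(1+P/2+c^2|A|^2\big).\end{aligned}$$

The bounded density of $A$ gives $\mathbb E\log^+(1/|A|)\le C$. For $|\mu|>2$, Chebyshev's inequality gives $\mathbb E\log^+|A|\ge(1-4/|\mu|^2)\log(|\mu|/2)$. Hence $\mathbb E\log|A|^2\ge\log(1+|\mu|^2)-C$ for all $\mu$. The last expectation in the display is therefore at least $\log(P+c^2(1+|\mu|^2))-C$. By (3),

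$$\mathcal C\ge\frac d2\log P-\big[h(Y'|A)-h(Z)\big]-C.\tag{9}$$

We now choose the $a_k$ so that

$$h(Y'|A)-h(Z)\le\frac d2\log(1+Q)-\log\log(e+Q)+C.\tag{10}$$

If $Q$ is below an absolute constant, $a_k=0$ suffices. Otherwise let $K=\lfloor\frac16\log_2Q\rfloor$.

Put $[a]=(1+|a|^2)^{1/2}$ and use the chordal metric

$$\chi(a,a')=\frac{|a-a'|}{[a][a']},\qquad\chi(a,\infty)=\frac1{[a]}.$$

It makes $\mathbb F\cup\{\infty\}$ a circle or a sphere of diameter one. For small $\eta$, the set $\{\chi(\cdot,\infty)\ge\eta\}$ is an arc or a cap. Walk along the arc, or along successive parallels of the cap. This gives a sequence of $O(\eta^{-d})$ points of the set, with steps at most $\eta$, which passes within $2\eta$ of every point of $\mathbb F$.

Take $\eta=C_0K^{-1/d}$, with an absolute $C_0\ge1$ such that $K$ points suffice. Call them $a_{K+1},\ldots,a_{2K}$. Set $a_k=0$ for $k\le K$ and $a_k=a_{2K}$ for $k>2K$. Since $|a_k|\le1/\eta\le K$, we have $\sum_k4^{-k}|a_k|^2\le K^24^{-K}/3\le1/3$.

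Given $A-\mu=a$, choose $j\in(K,2K]$ with $\chi(a,a_j)\le2\eta$. For $l\ge1$,

$$\chi(a,a_{j+l})\le(l+2)\eta,\qquad\frac{[a_{j+l}]}{[a]}=\frac{\chi(a,\infty)}{\chi(a_{j+l},\infty)}\le l+3.$$

Thus $|a-a_{j+l}|\le(l+3)^2\eta[a]^2$, and the digits after the $j$-th contribute at most $C\sqrt Q\,2^{-j}\eta[a]^2$ to $|Y'|$. The first $j$ digits have entropy $jd\log2$. Hence

$$h(Y'|A-\mu=a)-h(Z)\le d\log\big(2^j+C\sqrt Q\,\eta[a]^2\big)\le\frac d2\log Q-\log K+d\log[a]^2+C,$$

where we used $2^j\le\sqrt Q\,2^{-K}\le\sqrt Q\,\eta$. Since $\mathbb E\log[A-\mu]^2\le\log2$, this proves (10).

**• Gap between inner and outer bound**

For $P\ge1$, (8), (9) and (10) give (4). For $P<1$ we have $Q<1$, so (4) follows from (8) and $\mathcal C\ge0$. ∎

### B. Proof of Th. IV.1

We give each output symbol two extra real coordinates and attach an energy to the law of the enlarged output. For $N=1$ this is, in the limit, the Newtonian energy. As the extra coordinates shrink, the energy diverges logarithmically at a rate that controls the left side of (5). When they are large, it is controlled by the right side. A superharmonicity property links the two regimes.

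The quaternionic Hessian and its divergence structure are due to Alesker and Verbitsky [22], [23]. The energy is modelled on the complex Monge–Ampère energy of [24]. The polynomial method of [25], [26] served as a guiding analogy.

**• Quaternionic calculus**

Let $e_0,\ldots,e_3=1,\mathbf i,\mathbf j,\mathbf k$ be the basis of the quaternions $\mathbb H$.

- For $d=1$, identify $\mathbb V$ with $\operatorname{span}(\mathbf i,\mathbf j,\mathbf k)$ and $\mathbb F$ with $\mathbb R\mathbf i$. Extend functions on $\mathbb V^N$ to $\mathbb H^N$ by ignoring real parts.
- For $d=2$, identify $\mathbb V$ with $\mathbb H=\mathbb C\oplus\mathbb C\mathbf j$, with complex scalars acting on the left.

In both cases $\mathbb V=\mathbb F\oplus\operatorname{span}(\mathbf j,\mathbf k)$.

Let $\partial_{l\alpha}$ be the derivative along $e_\alpha$ in the $l$-th coordinate. For a real function $\varphi$, define a column and a Hermitian matrix over $\mathbb H$ by

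$$(\mathsf D\varphi)_l=\sum_\alpha e_\alpha\partial_{l\alpha}\varphi,\qquad(\mathsf H\varphi)_{lm}=\sum_{\alpha,\beta}e_\alpha\bar e_\beta\,\partial_{l\alpha}\partial_{m\beta}\varphi .$$

For a fixed $v\in\mathbb H^N$, let $\partial^v_\alpha$ be the derivative in the direction $ve_\alpha$. Then $v^*\mathsf D=\sum_\alpha e_\alpha\partial_\alpha^v$, so

$$\partial^v_\alpha\varphi=\operatorname{Re}(\bar e_\alpha v^*\mathsf D\varphi),\qquad v^*(\mathsf H\varphi)v=\sum_{\alpha=0}^3(\partial_\alpha^v)^2\varphi.\tag{11}$$

In particular, $\mathsf H\varphi\le0$ at a local maximum.

The determinant of a Hermitian quaternionic matrix is the product of its $N$ real eigenvalues. For $\Omega>0$, $\log\det\Omega$ is half the log-determinant of the associated $2N\times2N$ complex matrix. It is therefore increasing and concave, with differential $\operatorname{Re}\operatorname{tr}(\Omega^{-1}\,\cdot\,)$.

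For small $\kappa>0$, let $\mathbb T$ be the torus obtained from $\mathbb V^N$ by giving every real coordinate period $1/\kappa$. Limits $\kappa\to0$ are taken along a fixed sequence.

**Lemma B.1. Integration by parts.** *Let $u,\varphi,\psi$ be smooth real functions on $\mathbb T$. Suppose that $\Omega=\kappa I+\mathsf Hu>0$, and put $M=(\det\Omega)\Omega^{-1}$. Then*

$$\int(\mathsf D\varphi)^*M\,\mathsf D\psi=-\int\varphi\operatorname{Re}\operatorname{tr}(M\,\mathsf H\psi).$$

*In particular, the left side is real and symmetric in $\varphi,\psi$.*

*Proof:* We first show that $\sum_{l,\alpha}\bar e_\alpha\partial_{l\alpha}M_{lm}=0$ for all $m$. At a given point, this row vector is linear in the symmetric tensor of third derivatives of $u$. Such tensors are spanned by the cubes $\zeta^{\otimes3}$, $\zeta\in\mathbb V^N$. For a cube, $\partial_{l\alpha}\Omega=\zeta_{l\alpha}\zeta\zeta^*$, and the row vector equals

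$$(\det\Omega)\,\zeta^*\big[(\zeta^*\Omega^{-1}\zeta)\,\Omega^{-1}-\Omega^{-1}\zeta\zeta^*\Omega^{-1}\big].$$

This vanishes because $\zeta^*\Omega^{-1}\zeta$ is real.

Integration by parts now turns the left side into $-\int\varphi\sum\bar e_\alpha M_{lm}e_\beta\,\partial_{l\alpha}\partial_{m\beta}\psi$. The sum equals its own conjugate, so it equals its real part, which is $\operatorname{Re}\operatorname{tr}(M\mathsf H\psi)$. ∎

**• A nonlinear potential**

For a Schwartz function $f\ge0$ on $\mathbb V^N$, with periodization $f_\kappa$, consider on $\mathbb T$ the equation

$$\det(\kappa I+\mathsf Hu)=f_\kappa+\kappa^Ne^{u/\kappa},\qquad\kappa I+\mathsf Hu>0.\tag{12}$$

For $g$ on $\mathbb V$, let $\mathcal U(g)=\int g(x)\,(4\pi^d|x|^d)^{-1}dx$ be its Newtonian potential at the origin. Write points of $\mathbb V^N$ as $x=(y,z)$, with $y\in\mathbb F^N$ and $z\in\mathbb R^{2N}$.

**Lemma B.2. Existence and bounds.** *Suppose that $f(x)\le\prod_lg_l(x_l)$, where the $g_l$ are positive multiples of centred Gaussian densities on $\mathbb V$. For all sufficiently small $\kappa$, depending only on the $g_l$, (12) has a unique smooth solution $u_f$. It is nonpositive and depends smoothly on parameters in $f$. Moreover:*

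*(a) Uniformly over such $f$,*

$$\limsup_{\kappa\to0}\ \sup(-u_f)\le N\prod_l\mathcal U(g_l)^{1/N}.$$

*(b) For $r,\varrho>0$ and $y_0\in\mathbb F^N$, put*

$$E_s(x)=\frac{|y-y_0|^2}{r^2+s}+\frac{|z|^2}{\varrho^2+s},\qquad w(s)=\frac1{(r^2+s)^{d/2}(\varrho^2+s)}.$$

*If $f\ge\lambda^N$ on $\{E_0\le1\}$, with $\lambda>0$, then for every $x$,*

$$\liminf_{\kappa\to0}\,(-u_f(x))\ge\frac{\lambda}{4w(0)}\int_0^\infty(1-E_s(x))_+\,w(s)\,ds.\tag{13}$$

*Proof:* *Comparison.* Call a smooth $v$ a subsolution if $\kappa I+\mathsf Hv>0$ and the equation holds with "$\ge$". If $u$ is a solution, then $\mathsf Hv\le\mathsf Hu$ at a maximum of $v-u$, so $e^{v/\kappa}\le e^{u/\kappa}$ there. Hence $v\le u$ everywhere, which also gives uniqueness. At a maximum of $u$ the determinant is at most $\kappa^N$, so $u\le0$.

*A subsolution.* Let $U_l>0$ be the periodic solution of $(\kappa^2-\Delta)U_l=(g_l)_\kappa$. Since $\hat g_l>0$,

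$$\sup U_l=\kappa^{d+2}\sum_{\xi\in2\pi\kappa\mathbb Z^{d+2}}\frac{\hat g_l(\xi)}{\kappa^2+|\xi|^2}\longrightarrow\mathcal U(g_l).$$

Indeed, the term $\xi=0$ is $O(\kappa^d)$. The others form a Riemann sum, which converges by domination because $|\xi|^{-2}$ is locally integrable in dimension $d+2$.

Put $\Pi(x)=\prod_lU_l(x_l)^{1/N}$ and $p_l=\mathsf DU_l/U_l$. Direct differentiation gives

$$\mathsf H(-N\Pi)=\Pi\Big[\operatorname{diag}\Big(\frac{-\Delta U_l}{U_l}\Big)+\operatorname{diag}(|p_l|^2)-\frac1Npp^*\Big].$$

The last two terms have a nonnegative sum by the Cauchy–Schwarz inequality. Once $\kappa\Pi\le\frac12$, we get

$$\kappa I+\mathsf H(-N\Pi)\ge\frac\kappa2I+\Pi\operatorname{diag}\big((g_l)_\kappa/U_l\big).$$

The determinant of the right side is at least $(\kappa/2)^N+\prod_l(g_l)_\kappa$. Thus $-N\Pi-N\kappa\log2$ is a subsolution. This proves (a), once existence is known.

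*Existence.* Apply the continuity method to $sf$, $s\in[0,1]$, starting from $u=0$. The linearized operator is

$$L\varphi=\operatorname{Re}\operatorname{tr}(M\mathsf H\varphi)-\kappa^{N-1}e^{u/\kappa}\varphi.\tag{14}$$

It is elliptic, and by Lem. B.1 it is self-adjoint and negative definite. It is therefore invertible, which gives openness and smooth dependence on parameters.

For closedness, fix $\kappa$ and write the equation as $\log\det\Omega=F(x,u)$. The subsolution bounds $u$, so $F_u$ is bounded below by a positive constant. Let $e$ be a unit vector.

- Differentiating once along $e$ gives $0\ge F_e+F_uu_e$ at a maximum of $u_e$. This bounds the gradient.
- Differentiating twice and using concavity gives $0\ge F_{ee}+2F_{eu}u_e+F_{uu}u_e^2+F_uu_{ee}$ at a maximum of $u_{ee}$. This bounds the real Hessian from above.

Since $N\kappa+\Delta u=\operatorname{tr}\Omega>0$, the Hessian is also bounded from below. As $\det\Omega$ is bounded away from zero, the equation is concave and uniformly elliptic along the solutions. The Evans–Krylov theorem [27, Th. 17.14] states that, for such equations, a $C^2$ bound gives a $C^{2,\alpha}$ bound. Schauder estimates then bound all derivatives, which proves closedness.

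*Proof of (b).* Let $-\psi$ be the right side of (13). This is the classical formula for the potential of a homogeneous ellipsoid. We have

$$\mathsf HE_s=-4\frac{w'(s)}{w(s)}I,\qquad|\nabla E_s|^2=-4\,\partial_sE_s .$$

Let $\tilde\psi$ be the quadratic function obtained from $\psi$ by omitting the positive part. Then $\mathsf H\tilde\psi=\lambda I$ and $\tilde\psi\ge\psi$, with equality on $\{E_0\le1\}$.

Outside this ellipsoid, let $s_0(x)>0$ solve $E_{s_0}(x)=1$. Then $\nabla s_0=4\nabla E_{s_0}/|\nabla E_{s_0}|^2$, and differentiation gives

$$\mathsf H\psi=\lambda\frac{w(s_0)}{w(0)}(I-\nu\nu^*),\qquad\nu=\frac{\mathsf DE_{s_0}}{|\mathsf DE_{s_0}|},$$

where the derivatives of $E_s$ are taken at fixed $s$. This matrix is singular.

On $\mathbb V^N$, the function $v=u_f+\kappa|x|^2/(2d+4)$ has $\mathsf Hv=\Omega>0$ and $\det\Omega>f$. We claim that $v-\psi$ has no local maximum. Outside the ellipsoid, a maximum would give $0<\Omega\le\mathsf H\psi$, which is impossible. On the closed ellipsoid, it would also be a local maximum of $v-\tilde\psi$. This gives $\det\Omega\le\lambda^N\le f$, which is again impossible.

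The maximum of $v-\psi$ over $|x|\le\kappa^{-1/4}$ is therefore attained on the boundary. There it is at most $o(1)$, because $u_f\le0$ and $\psi$ vanishes at infinity. This proves (13). ∎

**• Superharmonicity of the energy**

Define

$$\mathcal E(f)=\int_0^1\!\!\int_{\mathbb T}(-u_{sf})\,f_\kappa\;ds\ \ge0 .$$

Let a dot denote the derivative in a parameter of $f$, and let $L_s$ be the operator (14) at $u_{sf}$. Then $L_s\dot u_{sf}=s\dot f_\kappa$ and $L_s\partial_su_{sf}=f_\kappa$. Self-adjointness gives

$$\dot{\mathcal E}=-\int_0^1\partial_s\Big(s\int u_{sf}\dot f_\kappa\Big)ds=-\int u_f\dot f_\kappa.\tag{15}$$

**Lemma B.3. Superharmonicity.** *Let $(Y,v)$ be random in $\mathbb V^N\times\mathbb H^N$, with $\mathbb E|v|^2<\infty$. For $q\in\mathbb H$ near zero, let $f^q$ be the density of the projection of $Y+vq$ on $\mathbb V^N$. Suppose that this is a smooth family to which Lem. B.2 applies with common $g_l$. Then*

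$$\Delta_q\mathcal E(f^q)\big|_{q=0}\le\kappa\,\mathbb E|v|^2.$$

*Proof:* Work at $q=0$, with $u=u_{f^0}$ and $\varphi_\alpha=\partial_{q_\alpha}u_{f^q}$. By (15) and (11),

$$\Delta_q\mathcal E=-\mathbb E\big[v^*\mathsf Hu(Y)v\big]+\Xi,\qquad\Xi=-\sum_\alpha\int\varphi_\alpha\,\partial_{q_\alpha}f^q_\kappa .\tag{16}$$

Put $\Theta=\sum_\alpha(\mathsf D\varphi_\alpha)\bar e_\alpha$. The first identity in (11) gives $\Xi=-\mathbb E\operatorname{Re}(v^*\Theta(Y))$.

By Lem. B.1, the matrix $\beta_{\alpha\alpha'}=\int(\mathsf D\varphi_\alpha)^*M\,\mathsf D\varphi_{\alpha'}$ is real and symmetric. Since $e_\alpha\bar e_{\alpha'}+e_{\alpha'}\bar e_\alpha=2\delta_{\alpha\alpha'}$,

$$\int\Theta^*M\Theta=\sum_{\alpha,\alpha'}e_\alpha\beta_{\alpha\alpha'}\bar e_{\alpha'}=\sum_\alpha\beta_{\alpha\alpha}\le-\sum_\alpha\int\varphi_\alpha L\varphi_\alpha=\Xi .$$

As $f^0_\kappa\le\det\Omega$, it follows that $\mathbb E[\Theta^*\Omega^{-1}\Theta]\le\Xi$, with all functions evaluated at $Y$. Therefore

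$$0\le\mathbb E\big[(v+\Omega^{-1}\Theta)^*\Omega\,(v+\Omega^{-1}\Theta)\big]\le\mathbb E[v^*\Omega v]-\Xi .$$

Substituting $\Omega=\kappa I+\mathsf Hu$ and using (16) proves the lemma. ∎

**• Averaging over rotations**

It suffices to prove (5) for bounded $X^N$. Indeed, under truncation the densities $\rho_\omega$ converge pointwise, and Fatou's lemma applies.

Let $O$ be Haar distributed on $\Gamma$, where $\Gamma=SO(3)$ for $d=1$ and $\Gamma=U(2)$ for $d=2$. The $\mathbb F$-component of $Om$ is $\langle m,\omega\rangle$, for a uniform $\omega$ determined by $O$.

Let $Z'_l,Z''_l$ be independent isotropic Gaussian vectors in $\mathbb V$, with variances $1/d$ and $1$ per real coordinate. Put $V_l=S_lm_l+Z'_l$. Fix $\varepsilon>0$. For a real linear map $T$ of $\mathbb V$, let $f_T$ be the density of

$$\big(X_l+TV_l+\varepsilon Z_l''\big)_{l\le N}.$$

Since $X^N$ is bounded and $S^N$ has Gaussian tails, the $f_T$ with $T$ in a compact set form a smooth family with a common Gaussian majorant. Lem. B.2 therefore applies for small $\kappa$.

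Let $T_t$ multiply $\mathbb F$ by $\operatorname{ch}=\cosh t$ and $\operatorname{span}(\mathbf j,\mathbf k)$ by $\operatorname{sh}=\sinh t$. Write $\dot T$ for its derivative in $t$. Define

$$\Phi(T)=\mathbb E_O\,\mathcal E(f_{TO}),\qquad\phi(t)=\Phi(T_t),\quad t>0.$$

Let $B_\alpha$ be the map $x\mapsto(\dot Tx)e_\alpha$, followed by the projection on $\mathbb V$. Lem. B.3 with $v_l=\dot TOV_l$ gives

$$\sum_{\alpha=0}^3\frac{d^2}{ds^2}\Phi(T_t+sB_\alpha)\Big|_{s=0}\le\kappa\operatorname{ch}^2\sum_l\mathbb E|V_l|^2.\tag{17}$$

We evaluate the left side using the invariance $\Phi(TO)=\Phi(T)$.

*Case $d=1$.* Near $T_t$, $\Phi$ is a smooth function of $TT^{\mathsf T}$, by polar decomposition. We have $B_0=\dot T$ and $T_t\dot T=\operatorname{ch}\operatorname{sh}I$. For $\alpha\ge1$, $B_\alpha=J_\alpha\dot T$, where $J_\alpha x=x\times e_\alpha$ is antisymmetric. Along the four paths, $TT^{\mathsf T}$ equals

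$$T_t^2+2s\operatorname{ch}\operatorname{sh}I+s^2\dot T^2\quad(\alpha=0),\qquad T_t^2+s^2J_\alpha\dot T^2J_\alpha^{\mathsf T}\quad(\alpha\ge1).$$

The coefficients of $s^2$ sum to $(\operatorname{tr}\dot T^2)I=(\operatorname{sh}^2+2\operatorname{ch}^2)I$.

*Case $d=2$.* On the maps $x_1+x_2\mathbf j\mapsto ax_1+bx_2\mathbf j$, with $a,b\in\mathbb C\setminus\{0\}$, $\Phi$ is a smooth function of $(|a|^2,|b|^2)$. The paths $\alpha=0,1$ consist of such maps, with

$$(a,b)=(\operatorname{ch}+s\operatorname{sh},\ \operatorname{sh}+s\operatorname{ch}),\qquad(a,b)=(\operatorname{ch}+\mathbf is\operatorname{sh},\ \operatorname{sh}-\mathbf is\operatorname{ch}).$$

For $\alpha=2,3$ we have $(T_t+sB_\alpha)x=T_t\big(x(1+se_\alpha)\big)$. Right multiplication by a unit quaternion belongs to $\Gamma$, so these two paths are equivalent to $\sqrt{1+s^2}\,T_t$. In $(|a|^2,|b|^2)$, only $\alpha=0$ has a first-order term, namely $2s\operatorname{ch}\operatorname{sh}(1,1)$. The coefficients of $s^2$ sum to $(2\operatorname{sh}^2+2\operatorname{ch}^2)(1,1)$.

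In both cases, these increments are parallel to the line traced by $T_t^2=T_0^2+\operatorname{sh}^2I$. Write $\phi(t)=\tilde\phi(\operatorname{sh}^2)$. The left side of (17) is then

$$4\operatorname{ch}^2\operatorname{sh}^2\tilde\phi''+2(d\operatorname{sh}^2+2\operatorname{ch}^2)\tilde\phi'=\phi''+\big(\coth t+(d-1)\tanh t\big)\phi' .$$

Introduce the variable

$$\ell(t)=\int_t^\infty\frac{d\tau}{\sinh\tau\,\cosh^{d-1}\tau}.$$

It satisfies $\ell(t)\sim\log(1/t)$ as $t\to0$ and $\ell(t)\sim1/(d\sinh^dt)$ as $t\to\infty$. Inequality (17) says that $d^2\phi/d\ell^2\le C'\kappa$ on each compact interval, with $C'$ independent of $\kappa$. Since $\phi\ge0$, for $t_0<t_1<t_2$ we obtain

$$\phi(t_1)\ge\frac{\ell(t_1)-\ell(t_2)}{\ell(t_0)-\ell(t_2)}\,\phi(t_0)-o(1)\qquad(\kappa\to0).$$

Letting $\kappa\to0$ and then $t_2\to\infty$ gives

$$\frac{\liminf_{\kappa\to0}\phi(t_0)}{\ell(t_0)}\le\frac{\limsup_{\kappa\to0}\phi(t_1)}{\ell(t_1)}.\tag{18}$$

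**• The energy for large $t$**

Let $t=t_1\to\infty$ with $\varepsilon$ fixed. Given $(X^N,S^N)$ and $O$, the coordinates $X_l+T_tOV_l+\varepsilon Z''_l$ are independent Gaussian vectors with covariance $\Sigma=T_t^2/d+\varepsilon^2I$.

In the norm defined by $\Sigma^{-1}$, use

$$|x-X_l|^2\ge\frac{|x|^2}{1+\eta}-\frac{|X_l|^2}{\eta},\qquad\eta=\frac1{\sinh t}.$$

The last term tends to zero. This removes $X_l$ from the Gaussian density, at the cost of factors $1+o(1)$ in the mass and the covariance. Integrating over $S^N$ then gives $f_{T_tO}\le\Lambda\prod_lg_l$. Up to such factors, uniformly in $O$, $g_l$ is the density of $\sinh t\cdot O(\tilde Sm_l+Z_l')$ with $\tilde S$ standard Gaussian.

Writing $|x|^{-d}$ as a mixture of the functions $e^{-\tau|x|^2}$ gives

$$\mathbb E|\tilde Sm+Z'_l|^{-d}=\begin{cases}\displaystyle\sqrt{\frac2\pi}\int_0^1\frac{d\tau}{\sqrt{1+|m|^2\tau^2}}=\sqrt{\frac2\pi}\,\Psi_1(|m|),&d=1,\\[2ex]\displaystyle\int_0^\infty\frac{d\tau}{(1+\tau)(1+(1+|m|^2)\tau)}=\Psi_2(|m|),&d=2.\end{cases}$$

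In both cases, $\mathcal U(g_l)/\ell(t)\to\gamma_0\Psi_d(|m_l|)/(2\pi)$.

Apply Lem. B.2(a) to $sf_{T_tO}$ and integrate over $s$ and $O$. The common majorant justifies passing the upper limit under these integrals. Since $\int_0^1s^{1/N}ds=N/(N+1)$, (18) gives, for all $\varepsilon$ and $t_0$,

$$\frac{\liminf_{\kappa\to0}\phi(t_0)}{\ell(t_0)}\le\frac{N^2}{N+1}\,\frac{\gamma_0}{2\pi}\Big(\Lambda\prod_l\Psi_d(|m_l|)\Big)^{1/N}.\tag{19}$$

**• The energy for small $t$**

Let $\varepsilon\to0$ with $t_0=\varepsilon/\log(1/\varepsilon)$. Then $t_0/\varepsilon\to0$ and $\ell(t_0)\sim\log(1/\varepsilon)$. Conditioning on $(X^N,S^N)$ and using dominated convergence, we get

$$\varepsilon^{2N}f_{T_{t_0}O}(y,\varepsilon z)\longrightarrow\rho_\omega(y)\,(2\pi)^{-N}e^{-|z|^2/2}\tag{20}$$

locally uniformly in $(y,z)$.

Fix $O$, a point $(y_0,z_0)$, and $s,\theta\in(0,1)$. The density $\rho_\omega$ is positive and continuous, so there is $r>0$ with $\rho_\omega>\theta\rho_\omega(y_0)$ on $|y-y_0|\le r$. By (20), for small $\varepsilon$, Lem. B.2(b) applies to $sf_{T_{t_0}O}$ with

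$$\varrho^2=2N\varepsilon^2,\qquad\lambda=\frac{(s\theta\rho_\omega(y_0))^{1/N}}{2\pi e\,\varepsilon^2}.$$

At $x=(y_0,\varepsilon z_0)$, the right side of (13) is

$$\frac{\lambda\varrho^2}4\int_0^\infty\Big(1-\frac{\varepsilon^2|z_0|^2}{\varrho^2+\tau}\Big)_+\frac{r^d\,d\tau}{(r^2+\tau)^{d/2}(\varrho^2+\tau)}=\frac{N(s\theta\rho_\omega(y_0))^{1/N}}{2\pi e}\log\frac1\varepsilon+O(1).$$

Unfold the torus in the definition of $\mathcal E$ and substitute $x=(y_0,\varepsilon z_0)$. Apply Fatou's lemma first in $\kappa$ and then in $\varepsilon$, using (20), and let $\theta\to1$. This yields

$$\liminf_{\varepsilon\to0}\frac{\liminf_{\kappa\to0}\phi(t_0)}{\ell(t_0)}\ge\frac{N^2}{N+1}\,\frac1{2\pi e}\,\mathbb E_\omega\int\rho_\omega^{\,1+1/N}.$$

Comparison with (19) proves (5). ∎

### C. Proof of Th. IV.2

**• Spherical representation of the fading**

Draw a point uniformly under the graph of the density of $\xi_k$. Given its height, $\xi_k$ is uniform on a superlevel set. This set is an interval or a disc, with centre $c_k$ and radius $r_k$. Since the density is at most $C$, we have $\Pr[r_k\le x]\le Cx^d$, and hence $\mathbb E r_k^{-1/2}\le C$.

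Let the $\theta_k$ be independent and uniform on the unit sphere of $\mathbb V$, independent of $\omega$ and of all $(c_k,r_k)$. For each value of $\omega$, the variables $\langle\theta_k,\omega\rangle$ are i.i.d. and uniform on the unit ball of $\mathbb F$. For $d=1$ this is Archimedes' theorem. For $d=2$ it holds because $|\langle\theta_k,\omega\rangle|^2$ is uniform on $[0,1]$.

We may therefore realize $\xi_k$ as $c_k+r_k\langle\theta_k,\omega\rangle$. This gives

$$A_i=\bar a_i+\langle m_i,\omega\rangle,\qquad\bar a_i=\mu+\sum_kg_{ik}c_k,\qquad m_i=\sum_kg_{ik}r_k\theta_k.$$

The series converge in $L^2$, and $\omega$ is independent of $(\bar a^N,m^N)$.

Put $s_i^2=\sum_k|g_{ik}|^2r_k^2$. Given the radii, a coordinate of $m_i$ is log-concave with variance at least $s_i^2/3$, and is circularly symmetric if $d=2$. Its density is thus at most $Cs_i^{-d}$. By convexity of $x\mapsto x^{-1/4}$,

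$$\mathbb E|m_i|^{-1/2}\le C\,\mathbb Es_i^{-1/2}\le C\sum_k|g_{ik}|^2\,\mathbb Er_k^{-1/2}\le C.$$

The function $\Psi_d(x)$ decreases and $x^d\Psi_d(x)$ increases. Hence $\Psi_d(\sqrt Q|m|)\le\Psi_d(\sqrt Q)\max\{1,|m|^{-d}\}$, and

$$\mathbb E\log\Psi_d(\sqrt Q|m_i|)\le\log\log(e+Q)-\frac d2\log(1+Q)+C.\tag{21}$$

**• States with a bounded density ratio**

Suppose first that $S^N$ satisfies the hypothesis of Th. IV.1. Let $Y^N=X^N+\sqrt Q\,A^N\circ S^N+Z^N$. It depends on $(\bar a^N,m^N,\omega)$ only through $A^N$, so $h(Y^N|A^N)=h(Y^N|\bar a^N,m^N,\omega)$.

Fix $(\bar a^N,m^N)$ and absorb $\sqrt Q\,\bar a^N\circ S^N$ into $X^N$. By Jensen's inequality, the entropy given $\omega$ is at least $-N\log\mathbb E_\omega\int\rho_\omega^{1+1/N}$. Apply (5) with the vectors $\sqrt Q\,m_i$. Since $h(Z^N)=-N\log\gamma_0+Nd/2$, we get

$$h(Y^N|A^N)-h(Z^N)\ge-N\Big(1+\frac d2\Big)-\sum_i\mathbb E\log\Psi_d(\sqrt Q|m_i|)-\log\Lambda.\tag{22}$$

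**• General states**

Let $\Upsilon$ be the density ratio of $S^N$ to the standard Gaussian law, and let $J=\lceil\log^+\Upsilon(S^N)\rceil$. Given $J=j$, (22) applies with $\Lambda=e^j/\Pr[J=j]$. Conditioning reduces entropy, so (22) holds in general with $\log\Lambda$ replaced by $\mathbb EJ+H(J)$.

Since $x\log x\ge-1/e$, we have $\mathbb EJ\le D+2$. The geometric law maximizes entropy for a given mean, so $H(J)\le1+\log(D+3)$. Together with (21), this proves (6). ∎

### D. Proof of Th. IV.3

In this proof, $C_\mu$ denotes constants that depend only on $|\mu|$.

**• Capacity outer bound**

The capacity region depends only on the marginal channels, so we take the two noises independent. Define

$$S^N=\frac{Y_1^N}{\sqrt{1+P}},\qquad\bar D=h(Z^N)+\frac{Nd}2\log(1+P)-h(Y_1^N|W_2).$$

By the power constraint, the relative entropy of $S^N$ given $W_2$, with respect to the standard Gaussian law, is on average at most $\bar D$. Also, $\bar D\le\frac{Nd}2\log(1+P)$. Fano's inequality gives

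$$\begin{aligned}N(R_1-\epsilon_N)&\le\frac{Nd}2\log(1+P)-\bar D,\\N(R_2-\epsilon_N)&\le h(Z^N)+\frac{Nd}2\log\big(1+(2+|\mu|^2)P\big)-h(Y_2^N|A^N,W_2).\end{aligned}$$

Let

$$\tilde Y^N=Y_2^N+A^N\circ Z_1^N=X_2^N+\sqrt{1+P}\,A^N\circ S^N+Z_2^N.$$

Since $Z_1^N$ is independent of the inputs,

$$\begin{aligned}h(\tilde Y^N|A^N,W_2)-h(Y_2^N|A^N,W_2)&=I(Z_1^N;\tilde Y^N|A^N,W_2)\\&\le I(Z_1^N;\tilde Y^N|A^N,W_2,X_1^N,X_2^N)\le\frac{Nd}2\log(2+|\mu|^2).\end{aligned}$$

Apply Th. IV.2 to $\tilde Y^N$ for each value of $W_2$, with $Q=1+P$, and average. The logarithmic correction in (6) is at most $\log(1+\bar D)=o(N)$. Hence

$$N(R_2-\epsilon_N)\le N\big[\log\log(e+P)+C_\mu\big]+\bar D+o(N).$$

Adding the bound on $R_1$ cancels $\bar D$ and gives

$$R_1+R_2\le\frac d2\log(1+P)+\log\log(e+P)+C_\mu .$$

**• Capacity inner bound**

Serve the first user with a random Gaussian codebook of power $P/4$, at any rate below $\frac d2\log(1+P/4)$. Averaged over this codebook, $X_1^N$ is an i.i.d. Gaussian sequence. The second user then sees the channel (1) with $c^2=P/4$.

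By Th. III.1, with input power $P/4$ the second user achieves the rate $\log\log(e+P)-C_\mu$. The average power over the ensemble is at most $P/2$, and the average error probability vanishes. Markov's inequality therefore provides codes with power at most $P$ and vanishing error probability.

**• Gap between inner and outer bound**

The two bounds on $R_1+R_2$ differ by at most $C_\mu$. ∎
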